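# Cramér-Rao bounds and the number of loop closures in pose-graph SLAM

Claude

*Autonomous unpublished manuscript*

***Abstract*—The optimal design metrics of 2D/3D pose-graph simultaneous localization and mapping (SLAM) are closely tied to the Laplacian of the measurement graph. This paper determines how far that tie extends to the Cramér-Rao lower bound (CRLB) of a single pose, meaning its block of the inverse Fisher information matrix (FIM). We assume that measurements have bounded range and that their information weights lie between two positive constants. For a pose at distance $L$ from the anchor and a fixed number $c$ of loop closures, the Laplacian predicts an orientation variance of order $L$. We prove that in 2D the smallest order over all graphs and layouts is $L^{1/(2^{k+1}-1)}$, where $k=\lceil c/2\rceil$. Thus every two loop closures can roughly take a square root of the variance, and no arrangement does better. The same exponent is optimal in 3D when $c=6k$. For position we find the optimal exponent for every $c$ in both dimensions. In dimension $d=2,3$, the least number of loop closures that can keep the orientation CRLB bounded is $(d(d-1)+o(1))\log_2\log_2L$. Finally, we give a 2D pose graph with $n$ poses and two layouts that have the same edge lengths but orientation CRLBs of order $1$ and $n$.**

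***Index Terms*—Pose-graph SLAM, Cramér-Rao lower bound, loop closure, Laplacian matrix, optimal design**

## I. Introduction

Pose-graph SLAM recovers positions and orientations from noisy relative measurements along the edges of a graph. Chen et al. [1] derive its FIM for Langevin rotation noise and Gaussian translation noise. The FIM consists of two weighted Laplacians, together with terms that couple rotation to translation. They show that its trace (T-optimality) and log-determinant (D-optimality) are well approximated by the Laplacians when the coupling is small.

It is natural to ask whether this description extends to the CRLB of an individual pose. Without the coupling, the orientation CRLB is the effective resistance between the pose and the anchor. Adding $c$ loop closures can bring that resistance no lower than the graph distance divided by $c+1$. On this view, a few loop closures cannot change the rate at which orientation drifts.

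The coupling changes the answer. Two parallel tracks of length $L$ at separation $w$ act as a wide wheelbase: comparing their lengths measures a rotation with variance about $L/w^2$. Joining them at both ends adds variance about $w$. A single loop with $w=L^{1/3}$ therefore reduces the variance from $L$ to $L^{1/3}$. This paper finds how far the effect can be pushed. The main step is a lower bound that holds for every graph and every layout.

### A. Contributions

Write
$$\alpha_k=\frac1{2^{k+1}-1},\qquad k=0,1,2,\dots$$
All results concern the inverse FIM at one target pose, under bounded measurement range and weights bounded above and below.

- With at most $d(d-1)k$ loop closures, the orientation CRLB at graph distance $D$ is at least of order $D^{\alpha_k}$. Examples attain this order for every number of loop closures in 2D, and for every multiple of six in 3D.
- With $c$ loop closures, the smallest position CRLB at Euclidean distance $L$ has order $L^{2+\alpha_k}$, where $k=\lfloor c/(d-1)\rfloor$.
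- For a bounded orientation CRLB, $(d(d-1)+o(1))\log_2\log_2L$ loop closures are necessary. They are also sufficient along a suitable single trajectory.
- In 2D, every estimate of the orientation CRLB that uses only the weighted graph and the edge lengths errs by a factor $\Omega(\sqrt n)$ on some instances with $n$ poses. These data determine the T-optimality metric and both D-optimality bounds of [1].

**TABLE I:** Smallest exponent of $L$ with at most $c$ loop closures

| $c$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Effective resistance | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| 2D orientation CRLB | 1 | 1/3 | 1/3 | 1/7 | 1/7 | 1/15 | 1/15 |
| 2D position CRLB divided by $L^2$ | 1 | 1/3 | 1/7 | 1/15 | 1/31 | 1/63 | 1/127 |
| 3D position CRLB divided by $L^2$ | 1 | 1 | 1/3 | 1/3 | 1/7 | 1/7 | 1/15 |

### B. Outline

Section II discusses earlier work. Section III states the model and expresses the CRLB as a minimum energy. Section IV proves the lower bounds, and Sections V and VI give the 2D and 3D examples. Section VII draws the consequences for optimal design. Applications and conclusions follow in Sections VIII and IX. The longer proofs are in the appendices.

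### C. Notation

The Euclidean norm is $\|\cdot\|$, and $e_x,e_y,e_z$ is the standard basis of $\mathbb R^3$. We identify $\mathbb R^2$ with the plane perpendicular to $e_z$, and planar rotation vectors with multiples of $e_z$, so that cross products make sense in both dimensions. The letter $C$ denotes an absolute constant whose value may change between statements.

## II. Related work

For linear relative measurements, Barooah and Hespanha [2] identify the optimal error with effective resistance and derive its scaling laws. Boumal et al. [3] give a resistance interpretation of the CRLB for synchronization of rotations. Neither model couples rotation to translation.

Khosoussi et al. [4], [5] relate the determinant of the 2D FIM to the number of spanning trees, and [1] extends this to 3D. Placed and Castellanos [6] propose Laplacian approximations for a wider family of criteria. Doherty et al. [7] bound estimation errors by spectral quantities. These works concern the whole set of poses and do not determine the best accuracy of one pose for a given number of loop closures.

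The case without loops, including the cubic growth of linearized position variance, is classical [8]. Carlone et al. [9] exploit the fact that position measurements refine orientation estimates. Bai et al. [10] use a small cycle space to speed up optimization.

Our tools come from structural mechanics. Treating a map as an elastic truss goes back at least to Golfarelli et al. [11], and Lemma 1 is the classical principle of minimum complementary energy. Our examples are Warren trusses of rapidly growing size, and their flows come from the method of sections. Michell [12] used expanding spirals to carry a moment with little material. Farr and Mao [13] showed that extra levels of hierarchy improve a scaling exponent in a buckling problem. Both of these works minimize material, whereas our budget is the number of independent cycles. To our knowledge, the optimal exponents for this budget and the $\log\log L$ threshold are new.

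## III. Pose-graph SLAM and its CRLB

### A. Graph preliminaries

Let $G$ be a weakly connected directed graph with $n$ nodes and $m$ edges. Its *cycle rank* is $m-n+1$. For an odometry path with loop closures this is the number of loop closures, and we use that name for general graphs too.

Node $i$ has pose $(x_i,R_i)\in\mathbb R^d\times SO(d)$, where $d\in\{2,3\}$. Different poses may occupy the same point, and edges may cross. We fix an anchor $s$ and a target $t\ne s$. Their graph distance is $D$, and $L=\|x_t-x_s\|$.

With unit resistors on the edges, the effective resistance between $s$ and $t$ in a graph of cycle rank $c$ satisfies
$$D/(c+1)\le R_{\rm eff}\le D.\tag{1}$$
The left inequality holds because the unit current is a convex combination of at most $c+1$ consistently directed paths, each with at least $D$ edges.

### B. Measurements and FIM

An edge $(i,j)$ measures $R_i^\top(x_j-x_i)$ with isotropic Gaussian noise and $R_i^\top R_j$ with isotropic Langevin noise, all noises being independent. This is the model of SE-Sync [14]. In [1] the relative rotation is written $R_jR_i^\top$. The two conventions give the same FIM in 2D. They also agree when all $R_i$ are equal, which may be assumed in our examples. Our 3D lower bounds are for the convention of [14].

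Perturb $x_i$ to $x_i+u_i$ and $R_i$ to $\exp(\phi_i^\wedge)R_i$, with $u_s=\phi_s=0$. The FIM $F$ is the matrix of the quadratic form
$$\sum_{(i,j)}\tau_{ij}\|u_j-u_i-\phi_i\times(x_j-x_i)\|^2+\omega_{ij}\|\phi_j-\phi_i\|^2,\tag{2}$$
where $\tau_{ij},\omega_{ij}>0$ are the Fisher informations of the two noises.

**Standing assumption.** Every edge has length at most $1$, and $\tau_{ij}=\omega_{ij}=1$.

The first condition takes the measurement range as the unit of length, and it gives $D\ge L$. The second is a normalization. If the weights lie in $[\mu_-,\mu_+]$, monotonicity of (2) shows that our lower bounds on the CRLB hold after division by $\mu_+$, and our upper bounds after division by $\mu_-$.

Let $V_{\rm rot}$ and $V_{\rm pos}$ be the largest eigenvalues of the $\phi_t$ block and the $u_t$ block of $F^{-1}$. We call them the *orientation CRLB* and the *position CRLB*. Using traces would change them by a factor of at most three. The intrinsic 3D bound also has curvature terms of second order in $F^{-1}$ [1], [3], which are not included here.

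### C. The CRLB as a minimum energy

A *wrench* $W=(f,M)$ consists of a force $f\in\mathbb R^3$ and a moment field $M:\mathbb R^3\to\mathbb R^3$ satisfying
$$M(y')=M(y)-(y'-y)\times f.\tag{3}$$
The *couple* $z$ has $f=0$ and $M\equiv z$. The *force $g$ through the point $b$* has $f=g$ and $M(y)=(b-y)\times g$. When $d=2$, forces lie in the plane and moments at points of the plane are normal to it.

A *flow of value $W$ from $s$ to $t$* assigns a wrench $(f_e,M_e)$ to every edge, so that the net outflow is $W$ at $s$, $-W$ at $t$, and zero elsewhere. Traversing an edge backwards changes the sign of its wrench. The *energy* of the flow is
$$\sum_{e=(i,j)}\|f_e\|^2+\|M_e(x_j)\|^2.\tag{4}$$

**Lemma 1.** *Let $W=(f,M)$. Let the vector $\ell$ have entries $f$ and $M(x_t)$ in the coordinates $u_t$ and $\phi_t$, and zeros elsewhere. The least energy of a flow of value $W$ is $\ell^\top F^{-1}\ell$, and the minimizing flow is linear in $W$.*

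*Proof:* See Appendix A.

Thus $V_{\rm rot}$ is the energy needed to carry the worst unit couple, and $V_{\rm pos}$ is the energy needed to carry the worst unit force through $x_t$. Multiplying a couple by the unit electrical current shows that
$$V_{\rm rot}\le R_{\rm eff}.\tag{5}$$

## IV. Lower bounds for 2D and 3D pose-graph SLAM

### A. Junctions and chains

Let $G$ have cycle rank at most $c$. Repeatedly delete nodes of degree one other than $s$ and $t$. Every flow vanishes on the deleted edges, so the two CRLBs are unchanged, as are $D$ and the cycle rank.

Call $s$, $t$ and the nodes of degree at least three *junctions*. They split the graph into *chains*, which are paths (possibly closed) whose ends are junctions and whose interior nodes are not. A flow carries a single wrench along each chain.

Since $\sum_v(\deg v-2)\le2c-2$, there are at most $2c+2$ junctions and hence at most $3c+1$ chains. Put
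$$N=3(c+1),\qquad K=10^4N^4,$$
so that $N$ bounds both counts.

Keep all junctions and only the chains with at most $r$ edges. Let $H(r)$ be the component of $s$ in this subgraph, and let $\beta(r)$ be its cycle rank. Every junction of $H(r)$ is at graph distance less than $Nr$ from $s$.

### B. Every squaring of the scale needs new cycles

A *$q$-family of cost $V$* is a linear map from a $q$-dimensional subspace $Z\subseteq\mathbb R^3$, $q\ge1$, to flows from $s$ to $t$. The flow assigned to $z$ must have energy at most $V\|z\|^2$, and its value must have moment $z$ at $x_s$.

**Lemma 2.** *Suppose that a $q$-family of cost $V$ exists. Then $KV\ge20$, and the following hold for every $r\ge KV$.*

*(a) If $\rho\ge KVr^2$ and $t\notin H(\rho)$, then $\beta(\rho)\ge\beta(r)+q$.*

*(b) If $L\ge12Nr$ and the value of the flow assigned to $z$ has force of norm at most $\|z\|/L$ for all $z$, then $c\ge\beta(r)+q$.*

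*Proof:* See Appendix B.

Informally, a unit moment must cross distance $r\gg V$ by means of forces of size at least about $1/r$. Such forces are too expensive on chains much longer than $Vr^2$, so they must close up along cycles of shorter chains. A chain that crosses distance $r$ can carry them in only one direction. Each new cycle therefore serves only one of the $q$ independent moments.

### C. Bounds on the CRLB

**Theorem 1.** *Under the standing assumption, every pose graph in dimension $d\in\{2,3\}$ with at most $c$ loop closures satisfies*
$$V_{\rm rot}\ge\frac{D^{\alpha_k}}{10^8(c+1)^5},\qquad k=\Big\lceil\frac{c}{d(d-1)}\Big\rceil,\tag{6}$$
$$V_{\rm pos}\ge\frac{L^{2+\alpha_k}}{10^8(c+1)^5},\qquad k=\Big\lfloor\frac{c}{d-1}\Big\rfloor.\tag{7}$$

*Proof:* Given a $q$-family of cost $V$, set $r_0=KV$ and $r_{i+1}=KVr_i^2$. Then $r_k=(KV)^{1/\alpha_k}$. Applying Lemma 2(a) $k$ times gives
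$$t\notin H(r_k)\ \Longrightarrow\ \beta(r_k)\ge qk.\tag{8}$$

*1) Orientation:* By Lemma 1, the optimal flows of couples form a $q$-family with $q=d(d-1)/2$ and $V=V_{\rm rot}$. Their negatives form such a family from $t$ to $s$.

Suppose that $D\ge Nr_k$. Then $H(r_k)$ and the corresponding component of $t$ are disjoint. By (8), their cycle ranks add up to at least $2qk\ge c$. Contracting each of them to a point therefore leaves a tree.

The first chain on the path from $s$ to $t$ in this tree has more than $r_k$ edges. Each of these edges separates $s$ from $t$, so it carries the whole unit couple. Hence $V>r_k\ge KV$, a contradiction. We conclude that $D<Nr_k$, which gives $V>D^{\alpha_k}/(NK)$.

*2) Position:* Assume $L>0$. For $g\in\mathbb R^d$ perpendicular to $x_t-x_s$, the force $g$ through $x_t$ has moment $z=(x_t-x_s)\times g$ at $x_s$, and $\|g\|=\|z\|/L$. The optimal flows of these forces form a $q$-family with $q=d-1$ and $V=V_{\rm pos}/L^2$.

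If $L\ge12Nr_k$, then (8) and Lemma 2(b) give $c\ge q(k+1)$, contrary to the choice of $k$. Hence $L<12Nr_k$, which gives $V>L^{\alpha_k}/(12NK)$.

Both claims follow because $12NK<10^8(c+1)^5$. ∎

## V. Matching examples for 2D pose-graph SLAM

### A. Bars

Consider a plane with unit normal $\nu$. A wrench whose force lies in the plane, and whose moments there are normal to it, has $M(y)=a(y)\nu$ on the plane for an affine function $a$. Every affine function arises from exactly one such wrench, and $\|f\|=\|\nabla a\|$. We therefore describe these flows by affine functions.

Fix a unit square lattice in the plane with axes $e$ and $e^\perp$. A *bar* between two lattice points is a shortest lattice path that stays within distance $1$ of the line through them. Different bars have different interior nodes, even where they overlap in space. If a bar with $h$ edges carries a function $a$ that vanishes at both of its ends, then by (4)
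$$\text{energy of the bar}\le2h\|\nabla a\|^2.\tag{9}$$

### B. Spiral, wedge and beam

Let $k\ge1$. Call positive integers $w_1,\dots,w_{k+1}$ *admissible* if $w_{j+1}\ge2w_j$ for $j<k$ and $w_k<w_{k+1}=L$. Put
$$\Lambda=w_1+\sum_{j=1}^k\frac{w_{j+1}}{w_j^2}.$$
Let $e_j=e$ if $j\equiv k+1\pmod2$, and $e_j=e^\perp$ otherwise. Define the joints $P_0=0$ and $P_j=w_je_j$, which lie alternately on the two axes.

*1) Spiral:* Take $P_0,\dots,P_k$, and join $P_i$ to $P_j$ by a bar whenever $1\le j-i\le2$. The cycle rank is $k-1$.

*2) Wedge:* Add $P_{k+1}=Le$ to the spiral, with bars from $P_{k-1}$ and $P_k$. Let $s=P_0$ and $t=P_{k+1}$. The cycle rank is $k$.

*3) Beam:* Take the spiral and its mirror image in the line $y\cdot e=L/2$, with joints $P_j'$. Add the bars $P_{k-1}P'_{k-1}$ and $P_kP_k'$. Let $s=P_0$ and $t=P_0'$. The cycle rank is $2k-1$.

The wedge and the beam have $O(L)$ poses and degree at most four. In both, the bars with both ends on the $e$-axis form a straight path of $L$ edges from $s$ to $t$. We call this path the *spine*. In particular, $D=L$.

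**Theorem 2.** *For admissible sizes, the beam has $V_{\rm rot}\le C\Lambda$ and the wedge has $V_{\rm pos}\le CL^2\Lambda$.*

*Proof:* See Appendix C.

### C. Choice of sizes

We use two admissible choices, for an integer $L$.

*1) Fixed $k$:* Suppose that $\gamma=L^{\alpha_k}\ge2$, and take $w_j=\lceil\gamma^{2^j-1}\rceil$. Every term of $\Lambda$ is at most $2\gamma$, so
$$\Lambda\le2(k+1)L^{\alpha_k}.\tag{10}$$

*2) Growing $k$:* For $L\ge5$, take $w_j=2^{2^{j-1}+j}$ for $j\le k$, where $k$ is the last index for which this number is below $L$. Then $w_1=4$ and $w_{j+1}/w_j^2\le2^{1-j}$, so
$$\Lambda\le6,\qquad k\le\log_2\log_2L+1.\tag{11}$$

By (10), both exponents of Theorem 1 are optimal in 2D for every fixed $c$. The case $k=0$ is attained by a straight path.

The orientation examples do not need exact placement. By (3) and (4), moving every pose by at most $\delta$ multiplies the energy of a flow by at most $(1+\delta)^2$. The same factor therefore bounds the change in $V_{\rm rot}$.

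## VI. Matching examples for 3D pose-graph SLAM

A flow in a plane of $\mathbb R^3$ is also a 3D flow with the same energy. The new difficulty is the couple about the line from $s$ to $t$, because no plane normal to that couple contains both poses.

**Theorem 3.** *For admissible sizes, there are 3D pose graphs with $O(L)$ poses, bounded degree and $D=L$ that have*

*(a) $2k$ loop closures and $V_{\rm pos}\le CL^2\Lambda$;*

*(b) $6k$ loop closures and $V_{\rm rot}\le C\Lambda$.*

*Proof:* Put $x_s=0$ and $x_t=Le_x$. The square root of the energy is a norm on flows. Cycle ranks add when connected graphs are glued along a common path.

(a) Take wedges from $s$ to $t$ in the $xy$-plane and the $xz$-plane, and identify their spines. Every unit force through $x_t$ is the sum of two forces of norm at most one, one in each plane. Apply Theorem 2 to each.

(b) Take a beam in the $xy$-plane. In the $xz$-plane take two wedges, one from $s$ to $t$ and one from $t$ to $s$. Identify the three spines, which gives cycle rank $4k-1$.

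Let $b=L(e_x+\sqrt3e_y)/2$, a point at distance $L$ from both $x_s$ and $x_t$. Attach a wedge from $s$ to $b$ and a wedge from $t$ to $b$, each in a plane parallel to $e_z$, and identify their tips. This raises the cycle rank by $2k+1$, to $6k$.

Write $[y]$ for the force $e_z/L$ through $y$. The wedges carry each of $[x_t]$, $[x_s]$ and $[b]$ from $s$ to $t$ with energy at most $C\Lambda$. For $[x_s]$ we reverse the flow of the wedge from $t$ to $s$. For $[b]$ we use the last two wedges in series.

The differences $[x_t]-[x_s]$ and $[b]-[x_s]$ are the couples $-e_y$ and $(\sqrt3e_x-e_y)/2$. The beam carries the couple $e_z$ with energy at most $C\Lambda$. These three couples form a fixed basis of $\mathbb R^3$, so every unit couple can be carried with energy at most $C\Lambda$. ∎

By (10), the exponent in (7) is optimal in 3D for every fixed $c$. The exponent in (6) is optimal in 3D whenever six divides $c$.

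## VII. Consequences for optimal design

### A. Loop closures needed for bounded uncertainty

A *single trajectory* is an odometry path from $s$ to $t$ through all poses, together with loop-closure edges.

**Lemma 3.** *Every example of Theorems 2 and 3 can be turned into a single trajectory with $O(L)$ poses and at most seven more loop closures. The stated upper bound is preserved up to an absolute constant.*

*Proof:* See Appendix D.

**Corollary 1.** *Fix a sufficiently large constant $B$, and let the integer $L$ tend to infinity. Among pose graphs that satisfy the standing assumption and have $\|x_t-x_s\|=L$, the least number of loop closures is*
$$(d(d-1)+o(1))\log_2\log_2L\quad\text{for }V_{\rm rot}\le B,$$
$$(d-1+o(1))\log_2\log_2L\quad\text{for }V_{\rm pos}\le BL^2.$$
*The same holds among single trajectories.*

*Proof:* Sufficiency follows from Theorems 2 and 3, (11) and Lemma 3. For necessity we may therefore assume $c=O(\log\log L)$. In either case Theorem 1 gives
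$$2^{k+1}\ge\frac{\log_2L}{\log_2\big(10^8B(c+1)^5\big)}.$$
Hence $k\ge(1-o(1))\log_2\log_2L$. Now substitute the value of $k$ from (6) or (7). ∎

### B. Limits of graph-based metrics

Let $d=2$, and let $\mathcal L$ be the reduced Laplacian. With unit weights, the planar bounds on $\log\det F$ from [1], [5] are
$$lb=3\log\det\mathcal L,\qquad ub=2\log\det\mathcal L+\log\det(\mathcal L+\lambda_\infty I),$$
where $\lambda_\infty=\max_i\sum_{j:(i,j)\in G}\|x_j-x_i\|^2$. These two bounds and the T-optimality metric $\operatorname{trace}F$ depend only on the graph and its edge lengths.

**Theorem 4.** *Every beam has a second layout with the same edge lengths and the same $x_s,x_t$, in which $V_{\rm rot}\ge n/C$. In both layouts,*
$$0\le\log\det F-lb\le2c\log(1+4n^2),\qquad c=2k-1.\tag{12}$$

*Proof:* See Appendix E.

For fixed $c$, inequalities (1), (5) and (6) place $V_{\rm rot}$ between the orders $R_{\rm eff}^{\alpha_{\lceil c/2\rceil}}$ and $R_{\rm eff}$. With the sizes (10), a single graph attains both ends of this range.

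With the sizes (11), the two layouts have $V_{\rm rot}=O(1)$ and $V_{\rm rot}=\Omega(n)$. They share $\operatorname{trace}F$, $lb$ and $ub$, and by (12) the error of $lb$ per pose tends to zero in both. Any estimate of $V_{\rm rot}$ from the weighted graph and the edge lengths is therefore wrong by a factor $\Omega(\sqrt n)$ on one of them.

This is the largest gap possible at degree four. Indeed, (5) and the first step of Appendix B give $1/8\le V_{\rm rot}\le n$ for all such graphs.

## VIII. Applications

### A. Active SLAM

Some tasks need one accurate pose far from the anchor. Theorem 4 shows that a planner for such a task must look at the layout of its loops, even when tree-connectivity approximates the D-optimality metric well per pose. Sections V and VI give explicit layouts, in which each loop is about as large as the square of the previous one.

### B. Measurement selection

Theorem 1 applies to every connected subgraph that a selection rule may keep. It therefore gives a floor on the accuracy that survives pruning to $c$ loop closures, whichever rule is used.

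## IX. Conclusion and future work

Under bounded range and bounded weights, the coupling terms in the FIM allow the exponent of the orientation CRLB to fall exponentially in the number of loop closures. The Laplacian alone predicts no change in that exponent. We determined the optimal exponent for 2D orientation, for position in both dimensions, and for 3D orientation when the number of loop closures is a multiple of six.

The exact 3D orientation exponent between consecutive multiples of six remains open. Our constants are not optimized, so the results describe growth rates. They concern the inverse FIM, which governs the small-noise limit on a fixed graph, and we do not claim that an estimator attains these rates at a fixed noise level as $L$ grows. Finding how small the noise must be for that is a natural next problem.

## Appendix A: Proof of Lemma 1

Write (2) as $F=J^\top J$, where $J$ maps $(u,\phi)$ to the two residuals on every edge. Since $G$ is connected and anchored, $J$ is injective. Let $\xi$ collect the pairs $(f_e,M_e(x_j))$, so that the energy is $\|\xi\|^2$. By (3),
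$$\xi^\top J(u,\phi)=\sum_{e=(i,j)}\Big[\big(f_e\cdot u_j+M_e(x_j)\cdot\phi_j\big)-\big(f_e\cdot u_i+M_e(x_i)\cdot\phi_i\big)\Big].$$
Hence $J^\top\xi=\ell$ holds exactly when the wrenches form a flow of value $W$. The solution of least norm is $\xi=JF^{-1}\ell$, and its squared norm is $\ell^\top F^{-1}\ell$. ∎

## Appendix B: Proof of Lemma 2

For a unit $z$, the moments at $x_s$ of the edges at $s$ add up, with signs, to $z$. Each such edge $e=(i,j)$ has $\|M_e(x_s)\|\le\|M_e(x_j)\|+\|f_e\|$. The Cauchy-Schwarz inequality gives $1\le2\deg(s)V\le4NV$, and so $KV\ge20$.

We now prove (a). Note that $20\le r\le\rho$. Write $(f_\Gamma,M_\Gamma)$ for the wrench on a chain $\Gamma$. It depends linearly on $z$.

*1) Choice of a cut:* There are at most $N$ junctions. So for some $r'\in\{Nr,(N+1)r,\dots,2Nr\}$, no junction has its Euclidean distance from $x_s$ in $(r',r'+r]$.

Let $X$ be the set of junctions that can be reached from $s$ along chains of $H(\rho)$, using only junctions within distance $r'$ of $x_s$. Then $X$ contains all junctions of $H(r)$, and $t\notin X$.

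Call a chain *long* if it has more than $\rho$ edges. A *boundary* chain is one with exactly one end in $X$. A boundary chain that is not long is called *crossing*. A crossing chain belongs to $H(\rho)$, so its outer end is farther than $r'$ from $x_s$, and hence farther than $r'+r$. Its two ends are thus more than $r$ apart. In particular, every boundary chain has more than $r$ edges.

*2) Moments and forces on chains:* The energy bound gives
$$\|f_\Gamma\|\le\sqrt{V/\rho}\,\|z\|\qquad\text{for every long chain }\Gamma.\tag{13}$$

Let $\Gamma$ be a boundary chain, and put $\eta=4\sqrt{V/r}$. Consider the $\lfloor r/4\rfloor\ge r/5$ edges of $\Gamma$ nearest to its inner end along the chain. The energies of the flows of an orthonormal basis of $Z$ add up to at most $3V$. So at the head of one of these edges, the squared moments of the basis flows add up to at most $15V/r$. Call the position of this head $p_\Gamma$, and choose $p'_\Gamma$ in the same way at the outer end. These points do not depend on $z$, and
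$$\|M_\Gamma(p_\Gamma)\|,\ \|M_\Gamma(p'_\Gamma)\|\le\eta\|z\|,\qquad\|p_\Gamma-x_s\|\le3Nr.\tag{14}$$

If $\Gamma$ is crossing, then $\|p'_\Gamma-p_\Gamma\|\ge r/2$. Let $v_\Gamma$ be the unit vector along $p'_\Gamma-p_\Gamma$. By (3) and (14),
$$\|v_\Gamma\times f_\Gamma\|\le4\eta\|z\|/r.\tag{15}$$

*3) Counting cycles:* Remove from $H(\rho)$ the junctions of $X$ and all chains with an end in $X$. Let $Y_1,Y_2,\dots$ be the remaining components. Each is joined to $X$ by at least one crossing chain. Choose one such chain for each $Y_i$ and call it *principal*. Call the other crossing chains *surplus*.

Deleting the surplus chains from $H(\rho)$ leaves a connected graph that contains $H(r)$. Hence there are at most $\beta(\rho)-\beta(r)$ surplus chains.

Suppose that (a) fails. Then there are at most $q-1\le2$ surplus chains, so some unit $z\in Z$ satisfies $v_\Gamma\cdot f_\Gamma=0$ on all of them. Fix this $z$. By (15), every surplus chain has $\|f_\Gamma\|\le4\eta/r$.

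No $Y_i$ contains $s$ or $t$. By conservation over $Y_i$, the force on its principal chain is a signed sum of the forces on the surplus and long chains with exactly one end in $Y_i$. Substitute this for every principal chain. Each surplus or long chain is then counted at most once per end, so by (13)
$$\sum_{\Gamma\text{ boundary}}\|f_\Gamma\|\le\frac{16\eta}{r}+2N\sqrt{V/\rho}.\tag{16}$$

*4) Balance of moments:* By conservation over $X$, the vector $z$ is a signed sum of the moments $M_\Gamma(x_s)$ of the boundary chains. By (3), (14) and (16),
$$1\le N\eta+3Nr\Big(\frac{16\eta}{r}+2N\sqrt{V/\rho}\Big)=49N\eta+6N^2r\sqrt{V/\rho}.\tag{17}$$
The hypotheses give $\eta\le4/\sqrt K$ and $r\sqrt{V/\rho}\le1/\sqrt K$. Since $N\ge3$, the right side of (17) is at most
$$\frac{196N+6N^2}{100N^2}<\frac34.$$
This contradiction proves (a).

For (b), repeat the argument with $\rho=\infty$, so that $H(\rho)=G$ and no chain is long. We still have $t\notin X$, because $L>r'$. Now one component $Y_i$ contains $t$, and its balance includes an extra force of norm at most $1/L$. This adds at most $3Nr/L\le1/4$ to the right side of (17), which remains below $1$. ∎

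## Appendix C: Proof of Theorem 2

*1) A flow on the spiral:* Let $A$ be an affine function with $\|\nabla A\|\le1/L$ and $|A(P_j)|\le1$ for all $j$. Put $a_0=0$ and
$$a_j(y)=A(P_j)\,\frac{y\cdot e_j}{w_j},\qquad1\le j\le k+1.$$
For $j\ge1$, the function $a_j$ agrees with $A$ at $P_j$, vanishes at the joints of adjacent index, and has $\|\nabla a_j\|\le1/w_j$. Send
$$\begin{aligned}a_j&\quad\text{from }P_{j-1}\text{ to }P_{j+1},&&1\le j<k,\\A-a_j-a_{j+1}&\quad\text{from }P_j\text{ to }P_{j+1},&&0\le j<k.\end{aligned}\tag{18}$$
The total inflow at $P_j$ is $A-a_j$ for $1\le j\le k$. So conservation holds at every joint, provided that $A$ enters at $P_0$, $a_k$ leaves at $P_{k-1}$, and $A-a_k$ leaves at $P_k$.

For $j\ge1$, both functions in (18) vanish at the ends of their bars and have gradient of norm at most $3/w_j$. Both bars have at most $2w_{j+1}$ edges. By (9), their energy is at most $Cw_{j+1}/w_j^2$.

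The remaining bar $P_0P_1$ is straight and has $w_1$ edges. On it, $|A-a_1|\le1$ and $\|\nabla(A-a_1)\|\le2$, so its energy is at most $5w_1$.

*2) Wedge:* Let $A$ represent any force of norm $1/(2L)$ through $P_{k+1}$. It satisfies the conditions above, and $a_{k+1}=0$. The two lines of (18) with $j=k$ then complete a flow of value $A$ to $P_{k+1}$, and the same estimate applies to them. The total energy is at most $C\Lambda$. Rescaling to a unit force gives $V_{\rm pos}\le CL^2\Lambda$.

*3) Beam:* Take $A\equiv1$, the unit couple. Then $a_k(y)=y\cdot e^\perp/w_k$ is invariant under the reflection. Send $a_k$ from $P_{k-1}$ to $P'_{k-1}$, and $1-a_k$ from $P_k$ to $P_k'$. Each function vanishes on its bar, so by (9) these two bars have energy at most $4L/w_k^2$. On the second spiral, use the mirror image of (18) with directions reversed. The result is a flow of the unit couple with energy at most $C\Lambda$. ∎

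## Appendix D: Proof of Lemma 3

In a wedge or a beam, only the joints $P_1$ and $P_k$ of its spirals can have odd degree. Gluing as in Theorem 3 creates no other nodes of odd degree, except possibly $s$ and $t$. Every example has at most six spirals. Hence at most $14$ nodes have the wrong parity for an Euler trail from $s$ to $t$, and their number is even.

Join these nodes in pairs by at most seven new paths, each with $O(L)$ edges of length at most one. Give the new paths zero flow, and take an Euler trail from $s$ to $t$.

Replace every node by one pose for each visit of the trail, all at the same point. Join the later copies to the first copy by loop closures. The trail becomes an odometry path, whose first and last poses are the new $s$ and $t$. This step does not change the cycle rank.

Let each new loop closure carry the imbalance at its later copy, which restores conservation. That imbalance is a signed sum of two wrenches. Each is either the wrench of an incident odometry edge or, at an end of the trail, the value of the flow. By (3), the added energy is at most a constant times the old energy, plus $O(1)$ for a unit couple or $O(L^2)$ for a unit force through $x_t$. Since $\Lambda\ge1$, the bounds are preserved. ∎

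## Appendix E: Proof of Theorem 4

Every edge of the beam is a lattice step, so all edges have unit length and the graph is bipartite. Let $h_i$ be the graph distance from $s$ to node $i$, and move node $i$ to $h_ie$. Since the graph is bipartite, $|h_j-h_i|=1$ on every edge, so edge lengths are unchanged. Since $h_t=L$, the target does not move.

In the new layout, evaluate (2) at
$$\phi_i=h_ie_z,\qquad u_i=\tfrac12h_i^2\,e_z\times e.$$
Every edge has a translation residual of norm $1/2$ and a rotation residual of norm $1$, so the form equals $5m/4$. Since $\|\phi_t\|=L$, the Cauchy-Schwarz inequality gives $V_{\rm rot}\ge4L^2/(5m)$. Both $m$ and $n$ are $\Theta(L)$, so $V_{\rm rot}\ge n/C$.

For (12), eliminate the translations as in [1], [5]. The translation block of $F$ is $\mathcal L\otimes I_2$, and its Schur complement is $\mathcal L+\Delta^\top\Pi\Delta$. Here $\Delta$ maps $\phi$ to the vectors $\phi_i\times(x_j-x_i)$, and $\Pi$ is the orthogonal projection onto the $\mathbb R^2$-valued circulations. Thus
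$$\log\det F-lb=\log\det\big(I+\mathcal L^{-1/2}\Delta^\top\Pi\Delta\,\mathcal L^{-1/2}\big).$$
The projection $\Pi$ has rank $2c$, and the degree bound gives $\|\Delta\|^2\le4$. The diagonal entries of $\mathcal L^{-1}$ are effective resistances, so $\|\mathcal L^{-1}\|\le\operatorname{trace}\mathcal L^{-1}\le n^2$. The matrix added to $I$ is therefore positive semidefinite, with rank at most $2c$ and norm at most $4n^2$. This proves (12). ∎

## References

[1] Y. Chen, K. Khosoussi, S. Huang, L. Zhao, and G. Dissanayake, "Cramér-Rao bounds and optimal design metrics for pose-graph SLAM," manuscript. Journal version by Y. Chen, S. Huang, L. Zhao, and G. Dissanayake, *IEEE Transactions on Robotics*, 2021.

[2] P. Barooah and J. P. Hespanha, "Error scaling laws for linear optimal estimation from relative measurements," *IEEE Transactions on Information Theory*, 2009, arXiv:0904.2863.

[3] N. Boumal, A. Singer, P.-A. Absil, and V. D. Blondel, "Cramér-Rao bounds for synchronization of rotations," *Information and Inference*, vol. 3, no. 1, pp. 1–39, arXiv:1211.1621.

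[4] K. Khosoussi, S. Huang, and G. Dissanayake, "Tree-connectivity: Evaluating the graphical structure of SLAM," in *IEEE International Conference on Robotics and Automation*, 2016.

[5] K. Khosoussi, M. Giamou, G. S. Sukhatme, S. Huang, G. Dissanayake, and J. P. How, "Reliable graphs for SLAM," *The International Journal of Robotics Research*, 2019.

[6] J. A. Placed and J. A. Castellanos, "A general relationship between optimality criteria and connectivity indices for active graph-SLAM," arXiv:2110.01289.

[7] K. J. Doherty, D. M. Rosen, and J. J. Leonard, "Performance guarantees for spectral initialization in rotation averaging and pose-graph SLAM," arXiv:2201.03773.

[8] A. Kelly, "Linearized error propagation in odometry," *The International Journal of Robotics Research*, 2004.

[9] L. Carlone, R. Aragues, J. A. Castellanos, and B. Bona, "A linear approximation for graph-based simultaneous localization and mapping," in *Robotics: Science and Systems*, 2011.

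[10] F. Bai, T. Vidal-Calleja, and G. Grisetti, "Sparse pose graph optimization in cycle space," arXiv:2203.15597.

[11] M. Golfarelli, D. Maio, and S. Rizzi, "Elastic correction of dead-reckoning errors in map building," in *IEEE/RSJ International Conference on Intelligent Robots and Systems*, 1998.

[12] A. G. M. Michell, "The limits of economy of material in frame-structures," *Philosophical Magazine*, 1904.

[13] R. S. Farr and Y. Mao, "Fractal space frames and metamaterials for high mechanical efficiency," arXiv:1001.3940.

[14] D. M. Rosen, L. Carlone, A. S. Bandeira, and J. J. Leonard, "SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group," arXiv:1612.07386.
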